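# Minimax Control of Positive Systems with Capped Signals: Finiteness Tests, Cost Growth and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In minimax control of positive systems with linear cost and homogeneous constraints, one algebraic equation decides whether the optimal cost is finite from every initial state. We ask whether any such test remains when the control, the disturbance, or both also obey constant caps on all their channels. The stage cost is assumed positive definite. With one signal capped, we give an explicit test and determine the optimal cost up to constant factors. When that signal is the control, the degree of growth of the cost is a power of two. With both signals capped, the answer depends on the signs in the input matrices. If no column has entries of both signs, finitely many linear programs decide the question. One such column, belonging to either player, makes it undecidable, even when the plant is open-loop stable and the uncapped problem has finite cost. A DC power network illustrates the tests.

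## I. Introduction

### A. Motivation

Positive systems admit optimal control problems with explicit solutions. Rantzer [2] found such a class with linear cost and input bounds proportional to the state. Gurpegui, Tegling and Rantzer [1] added an adversarial disturbance with bounds of the same type. They showed that the optimal cost is finite from every state exactly when an equation in $n$ unknowns has a nonnegative solution. Later work treats uniqueness [3] and continuous time [4].

Physical signals also have fixed limits, and [1] closes with the expectation that these can be accommodated. Such limits generally destroy linearity of the optimal cost. A more basic question appears not to have been posed: *is there still a test for whether the cost is finite?* Under the assumptions of Section I-B, we obtain the following answer.

| Capped signals | Finiteness from every state |
|---|---|
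| Disturbance only | The test of [1] is unchanged |
| Control only | The test of [1] and a spectral condition |
| Both, no input column of mixed sign | A finite set of linear programs |
| Both, one input column of mixed sign | Undecidable |

The closest work is that of Schurig et al. [5], who add capacities to a disturbance-free routing problem and derive performance bounds for model predictive control. Linear programming designs for positive systems with bounded controls appear in [6]. For a known linear plant without positivity constraints, global stabilization by bounded controls is characterized in [7]. Theorem 1 is a counterpart of that result for the minimax problem, and it also gives the exact order of the cost.

Stability is known to be undecidable for saturated linear systems [8] and for linear model predictive control [9]. Those systems need not be monotone. Here, every map obtained by fixing the inputs as fractions of their bounds is monotone, and saturation alone leaves the problem decidable (Theorem 2). Undecidability requires a channel that moves mass between states, and one is enough (Theorem 3).

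### B. Problem Setup

For $x_0\in\mathbb R^n_+$, consider

$$
\begin{aligned}
J(x_0)=\inf_\mu\sup_w\ &\sum_{t=0}^\infty\big[s^\top x(t)+r^\top u(t)-\gamma^\top w(t)\big]\\
\text{subject to }\ &x(t+1)=Ax(t)+Bu(t)+Fw(t),\\
&u(t)=\mu(x(t)),\quad x(0)=x_0,\\
&|u|\le\min(Ex,\bar u),\quad |w|\le\min(Gx,\bar w),
\end{aligned}\tag{1}
$$

where $u\in\mathbb R^m$, $w\in\mathbb R^l$ and $E,G\ge0$. The control is *capped* if all entries of $\bar u$ are positive and finite, and *uncapped* if all are infinite. The same terms apply to $w$. Each signal is of one of these two kinds. Throughout, we assume

$$A\ge|B|E+|F|G,\tag{2}$$

$$s>E^\top|r|+G^\top|\gamma|.\tag{3}$$

Condition (2) comes from [1] and keeps the state nonnegative. Condition (3) is stronger than the cost assumption in [1]. It gives constants $\kappa,\kappa'>0$ such that the stage cost $g$ satisfies

$$\kappa\|x\|\le g(x,u,w)\le\kappa'\|x\|\quad\text{for }|u|\le Ex,\ |w|\le Gx.\tag{4}$$

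We say that *$J$ is finite* if $J(x_0)<\infty$ for all $x_0\ge0$. By (4), this is a global robust stabilizability property. Policies with memory do not lower $J$ (Lemma 4 in the Appendix), so we use them freely.

When neither signal is capped, [1, Theorem 1] states that $J$ is finite if and only if

$$p=s+A^\top p-E^\top|r+B^\top p|+G^\top|F^\top p-\gamma|\tag{5}$$

has a solution $p\ge0$. We then call (5) *solvable*. With $K=\operatorname{diag}(\operatorname{sign}(r+B^\top p))E$, equation (5) gives

$$g(x,-Kx,w)+p^\top\big((A-BK)x+Fw\big)\le p^\top x\quad\text{for }|w|\le Gx.\tag{6}$$

### C. Notation

Inequalities, minima, absolute values and $y_+=\max(y,0)$ are entrywise. We write $\|\cdot\|$ for the 1-norm, $\rho$ for the spectral radius and $x^+$ for the next state. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the problem data. A column is *mixed* if it has entries of both signs.

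The graph of a matrix $M\ge0$ has an edge $j\to i$ when $M_{ij}>0$. Its strongly connected components are called *classes*. A class $\mathcal C$ is *critical* if $\rho(M_{\mathcal{CC}})=1$.

Let $\mathcal D$ be the set of diagonal $l\times l$ matrices with diagonal entries in $[-1,1]$, and $\mathcal D_\pm$ the subset with diagonal entries $\pm1$. Put

$$M_\Delta=A+F\Delta G,\qquad \rho^*=\max_{\Delta\in\mathcal D_\pm}\rho(M_\Delta).$$

The *level* $\nu_j$ is the largest number of critical classes of $M_\Delta$ met by a path starting at $j$, over all $\Delta\in\mathcal D_\pm$.

## II. Main Results

We treat one capped signal first, and then two.

**Theorem 1.** *Assume (2) and (3).*

*(a) If only $w$ is capped, then $J$ is finite if and only if (5) is solvable. In that case $J(x)\asymp\|x\|$.*

*(b) If only $u$ is capped, then $J$ is finite if and only if (5) is solvable and $\rho^*\le1$. In that case*

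$$J(x)\asymp\sum_{j=1}^n\Big(x_j+x_j^{\,2^{\nu_j}}\Big),\qquad x\ge0.\tag{7}$$

**Remark 1.** Neither the tests nor the exponents depend on the size of the caps. The exponent $2^n$ occurs for the chain $x_1^+=x_1+u_1$, $x_i^+=x_i+x_{i-1}+u_i$ with $|u_i|\le\min(x_i,1)$.

**Remark 2.** The levels come from the index theory of nonnegative matrices and branching decision chains [10], [11]. A similar repeated squaring is known for running times of vector addition systems [12].

*Proof.* Solvability of (5) is necessary in both cases by Lemma 5. In case (a), the law $u=-Kx$ is admissible, so (4) and (6) give $\kappa\|x\|\le J(x)\le p^\top x$.

Consider case (b). Suppose $\rho(M_\Delta)>1$, and let $q\ge0$ be a corresponding left eigenvector. The disturbance $w=\Delta Gx$ gives

$$q^\top x^+\ge\rho(M_\Delta)\,q^\top x-q^\top|B|\bar u.$$

If $q^\top x_0$ is large, then $q^\top x(t)$ never decreases and $J(x_0)=\infty$. It remains to prove (7) when (5) is solvable and $\rho^*\le1$.

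*Upper bound.* Take the weights $\omega>0$ from Lemma 6 and put $m_k(y)=\sum_{i:\nu_i=k}\omega_iy_i$. The controller splits the state as $x=y+z$, with $y(0)=x_0$ and $z(0)=0$, and applies $u=-Kz$. After observing $w$, it writes $w=\Delta Gx$ with $\Delta\in\mathcal D$ and updates

$$y^+=M_\Delta y-v,\qquad z^+=(M_\Delta-BK)z+v.$$

The transfer $0\le v\le M_\Delta y$ is chosen to vanish on level $0$ and to satisfy $m_k(v)=\min(\delta,m_k(M_\Delta y))$ for $k\ge1$, where $\delta>0$. Both $y$ and $z$ stay nonnegative.

By (4) and (6), we have $p\ge\kappa\mathbf 1$ and

$$p^\top z^+\le p^\top z-\kappa\|z\|+p^\top v.$$

Hence $\|z(t)\|\lesssim\delta$ and $\sum_t\|z\|\lesssim\sum_t\|v\|\lesssim\sum_t\|y\|$. Fix $\delta$ so small that $Ez(t)\le\bar u$ always holds. The control is then admissible.

Lemma 6 gives constants $\Gamma$ and $\alpha<1$ such that

$$
\begin{aligned}
m_k(y^+)&\le\Big(m_k(y)+\Gamma\sum_{i>k}m_i(y)-\delta\Big)_+,\qquad k\ge1,\\
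m_0(y^+)&\le\alpha\, m_0(y)+\Gamma\sum_{i>0}m_i(y).
\end{aligned}
$$

Put $R_k=m_k(x_0)$, $S_k=\sum_tm_k(y(t))$ and $I_k=R_k+\Gamma\sum_{i>k}S_i$. For $k\ge1$, the mass $m_k(y)$ never exceeds $I_k$. Every step that ends with $m_k(y)>0$ removes $\delta$, so there are at most $I_k/\delta$ such steps. Thus $S_k\le I_k+I_k^2/\delta$. Downward induction gives

$$S_k\lesssim\sum_{i\ge k}\Big(R_i+R_i^{\,2^{i-k+1}}\Big),\qquad k\ge1.$$

Together with $S_0\le I_0/(1-\alpha)$, this proves the upper bound.

*Lower bound.* Since $J(x)\ge\kappa\|x\|$, it suffices to prove $J(x_0)\gtrsim R^{2^{\nu_j}}$ when $R=(x_0)_j$ is large. Choose $\Delta$ and a path attaining $\nu_j$. Put $M=M_\Delta$ and $w=\Delta Gx$. Every control gives

$$x^+\ge Mx-|B|\bar u.\tag{8}$$

Call node $i$ *$k$-loaded* if, for all large $R$ and every control, some time interval of length $\lesssim R^{k/2}$ has $\sum_tx_i(t)\gtrsim R^k$. Node $j$ is 1-loaded. By (8), being $k$-loaded passes along edges.

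Suppose the path enters a critical class $\mathcal C$ from a $k$-loaded node $i\notin\mathcal C$. Let $q>0$ be a left Perron vector of $M_{\mathcal{CC}}$, and put $\phi=q^\top x_{\mathcal C}$. Then

$$\phi^+\ge\phi+ax_i-b$$

for constants $a,b>0$. Summing over the interval shows that $\phi\gtrsim R^k$ at some time. If the path starts in $\mathcal C$, this holds at time zero with $k=1$.

Since $\phi$ falls by at most $b$ per step, it remains $\gtrsim R^k$ for a further $\asymp R^k$ steps. Some node of $\mathcal C$ therefore has sum $\gtrsim R^{2k}$ over these steps. Passing along edges within $\mathcal C$ shows that all its nodes are $2k$-loaded. Each of the $\nu_j$ critical classes doubles the exponent, which proves (7). ∎

**Theorem 2.** *Assume (2) and (3). Let both signals be capped, and suppose that no column of $B$ or $F$ is mixed. Define*

$$T(x)=Ax-|B|\min(Ex,\bar u)+|F|\min(Gx,\bar w).$$

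*The following statements are equivalent:*

*(i) $J$ is finite.*

*(ii) The only $x\ge0$ with $T(x)\ge x$ is $x=0$.*

*If they hold, the law $u_i=-\varsigma_i\min((Ex)_i,\bar u_i)$ has finite worst-case cost from every state, where $\varsigma_i$ is the sign of column $i$ of $B$.*

**Remark 3.** Statement (ii) can be checked with $2^m$ linear programs. For each choice of $\tilde u_i\in\{(Ex)_i,\bar u_i\}$, one tests whether

$$0\le x\le Ax-|B|\tilde u+|F|w,\qquad w\le Gx,\qquad w\le\bar w$$

has a solution with $x\ne0$. The stabilizing law has the sparsity of $E$. We do not claim that it is optimal.

**Remark 4.** Statement (ii) is a small-gain condition of the kind studied in [13]. For general monotone maps it does not ensure bounded trajectories, so boundedness is the main step below.

*Proof.* After changing signs of inputs, we may take $B,F\ge0$. The identity

$$T(x)=(A-BE)x+B(Ex-\bar u)_++F\min(Gx,\bar w)$$

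shows that $T$ is nonnegative, monotone and Lipschitz. Against $w=\min(Gx,\bar w)$, every control gives $x^+\ge T(x)$. If $T(x_0)\ge x_0\ne0$, then $x(t)\ge x_0$ for all $t$. Thus (i) implies (ii).

Assume (ii). Under the stated law, every trajectory is bounded by $x(t)=T^t(x_0)$. We show that $x(t)\to0$ by induction over the classes of $A$. By (2), $T_i$ depends only on coordinates $j$ with $A_{ij}>0$.

Suppose all coordinates upstream of a class $\mathcal C$ tend to zero. Let $T_{\mathcal C}$ be the restriction of $T$ to $\mathcal C$ with all other coordinates set to zero. It also satisfies (ii), and

$$x_{\mathcal C}(t+1)\le T_{\mathcal C}(x_{\mathcal C}(t))+o(1).\tag{9}$$

When all entries of $y$ are large, $T_{\mathcal C}(y)=A_{\mathcal{CC}}y+d$ for a constant vector $d$. Let $A_{\mathcal{CC}}v=\rho v$ with $v>0$. There are two cases, in which $\lambda$ is taken large.

- If $\rho\ne1$, put $y_\lambda=\lambda v$. Then $T_{\mathcal C}(y_\lambda)-y_\lambda=\lambda(\rho-1)v+d$.
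- If $\rho=1$, this eigenvalue is simple, so we can write $d=\alpha v+(I-A_{\mathcal{CC}})y_0$. Put $y_\lambda=\lambda v+y_0$. Then $T_{\mathcal C}(y_\lambda)-y_\lambda=\alpha v$.

Statement (ii) excludes $\rho>1$, and it excludes $\alpha\ge0$ when $\rho=1$. Hence $T_{\mathcal C}(y_\lambda)\le y_\lambda-\varepsilon v$ for some $\varepsilon>0$ and all large $\lambda$.

Choose $t_0$ after which the error in (9) is at most $\varepsilon v$, and then a large $\lambda$ with $x_{\mathcal C}(t_0)\le y_\lambda$. The trajectory remains below $y_\lambda$. Its entrywise limit superior $y$ is therefore finite and satisfies $y\le T_{\mathcal C}(y)$. Thus $y=0$, which completes the induction.

Near the origin, $T$ is the nonnegative linear map $A-BE+FG$. Its spectral radius is below one, since otherwise a small Perron vector would violate (ii). Convergence is therefore eventually exponential, and the cost is finite. ∎

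The sign assumption in Theorem 2 cannot be relaxed by even one column.

**Theorem 3.** *Consider rational data satisfying (2), with both signals capped, $s=\mathbf 1$, $r=0$ and $\gamma=0$. No algorithm decides whether $J$ is finite in either of the following classes:*

*(a) $F\ge0$, exactly one column of $B$ is mixed, and $n,m,l$ have suitable fixed values.*

*(b) $B\ge0$ and exactly one column of $F$ is mixed.*

*Both statements remain true for instances in which $\rho(A)<1$ and (5) is solvable.*

**Remark 5.** The proof uses two classical devices: simulating machines by piecewise affine maps [14], and obtaining monotonicity by carrying each variable with its complement [15], [16]. These control a simulation only from correctly encoded states. The additional task is to handle every initial state and every fractional input.

*Proof.* A *circuit* is an acyclic composition of linear combinations with nonnegative rational coefficients and the gates

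$$
\begin{aligned}
D_a(y)&=(y-a)_+&&\text{(dead zone)},\\
H_a(y)&=y+\min(y,a)&&\text{(booster)},\\
V_\theta(y)&=\tfrac12\big(y+\theta\min(y,1),\ y-\theta\min(y,1)\big)&&\text{(valve)}.
\end{aligned}
$$

Here $y\ge0$, $a>0$ is rational and $\theta\in[-1,1]$. Circuits are monotone, vanish at zero and are Lipschitz uniformly in $\theta$.

For a circuit $\Phi_\theta$ with one valve, consider $\xi(t+1)=\Phi_{\theta_t}(\xi(t))$. By Lemma 7, it suffices to prove undecidability of the following two properties:

- **(A)** For every $\xi(0)\ge0$, $\ \inf_{(\theta_t)}\sum_t\|\xi(t)\|<\infty$.
- **(B)** For every $\xi(0)\ge0$, $\ \sup_{(\theta_t)}\sum_t\|\xi(t)\|<\infty$.

We need two tools. First, for $\epsilon=2^{-k}$, composing $k$ copies of $\frac12H_1$ gives the soft saturation

$$\sigma_\epsilon(y)=\min\big(y,\,1+\epsilon(y-1)\big).$$

Second, write $\hat z=(z,\mathbf 1-z,1)$ for $z\in[0,1]^d$. Call a function on this cube *elementary* if it is built from rational affine functions by rational linear combinations, minima and maxima. By Lemma 8, each nonnegative elementary function of $z$ is computed from $\hat z$ by a circuit without valves.

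*Construction for (a).* Fix a two-counter machine for which halting from a given configuration is undecidable [17]. Its states are $0,\dots,Q$, with $0$ halting. Encode a configuration $(q,n_1,n_2)$ by $z=(q/Q,2^{-n_1},2^{-n_2})$.

On each box $X=\{q/Q\}\times I_1\times I_2$, where $I_i$ is $[0,\frac12]$ or $\{1\}$, a machine step is an affine map $f_X$. We take the identity when $q=0$. These boxes are closed and disjoint. For a large integer $L$, truncating

$$\min_X\big(f_X(z)+L\operatorname{dist}_\infty(z,X)\mathbf 1\big)$$

entrywise to $[0,1]$ gives an elementary map $f$ that agrees with each $f_X$ on its box. Take a circuit $\Psi$ without valves such that

$$\Psi(\hat z)=\big(f(z),\ \mathbf 1-f(z),\ \min(1,Qz_1)\big).$$

This equals $\widehat{f(z)}$ at nonhalting configurations. Its last entry is zero at halting ones.

Fix an integer $\Omega\ge2$ with $\Psi(2\cdot\mathbf 1)\le\frac\Omega4\mathbf 1$. Let $z_0$ be the given initial configuration. For $\xi\in\mathbb R^7_+$ with last entry $c$, put $(a,b)=2V_\theta(c)$ and

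$$
\begin{aligned}
a'&=D_2(H_1(a)+b)=(2c-2+\min(a,1))_+,\\
b'&=D_2(H_1(b)+a)=(2c-2+\min(b,1))_+.
\end{aligned}
$$

With gates applied entrywise, define

$$\Phi_\theta(\xi)=\sigma_\epsilon\Big(D_\Omega\big(\Psi(\xi)+\Omega a'\mathbf 1\big)+D_\Omega\big(c\hat z_0+\Omega b'\mathbf 1\big)\Big).\tag{10}$$

The first term runs the machine and the second resets it. Let $\Lambda$ be a Lipschitz constant of their sum in the maximum norm, uniform in $\theta$ and $z_0$. Choose $\epsilon\le1/(6\Lambda)$.

At $c=1$ we have $a'=\min(1+\theta,1)$ and $b'=\min(1-\theta,1)$. Consequently,

$$
\Phi_\theta(\hat z)\ge\Psi(\hat z)\ \ (\theta\ge0),\qquad
\Phi_\theta(\hat z)\ge\hat z_0\ \ (\theta\le0),\qquad
\Phi_1(\hat z)=\Psi(\hat z).\tag{11}
$$

Suppose the machine does not halt, and start at $\hat z_0$. By (11) and monotonicity, every $\xi(t)$ dominates $\hat z$ for some configuration $z$ in the orbit of $z_0$. Thus $c(t)\ge1$ for every valve sequence, and (A) fails.

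Suppose instead that the machine halts after $\tau$ steps, and let $\xi(0)$ be arbitrary. Since $\|\Phi_\theta(\xi)\|_\infty\le1+\|\xi\|_\infty/6$, every trajectory enters the box $[0,\frac54]^7$ and stays there.

Hold $\theta=-1$. In this box, $a'=3(c-1)_+\le\frac34$, so the first term in (10) vanishes. The update is then a continuous monotone function of $c$ alone, equal to $\hat z_0$ at $c=1$. Moreover,

$$(c^+-1)_+\le\epsilon\Lambda(c-1)_+.$$

Hence $\limsup_t\xi(t)\le\hat z_0$.

By (11), the last entry of $\Phi_1^{\tau+1}(\hat z_0)$ is zero. Continuity and monotonicity show that a sufficiently long reset, followed by $\tau+1$ steps with $\theta=1$, gives $c\le\frac12$. Then $a'=b'=0$, and the next state is zero. Thus (A) holds exactly when the machine halts. Only the coefficients in $c\hat z_0$ depend on $z_0$, so the dimensions are fixed.

*Construction for (b).* We use Kari's form [18] of Hooper's theorem [19]. Given finitely many disjoint closed unit squares $U_i\subset\mathbb R^2$ with integer corners and rational affine maps $f_i$, it is undecidable whether the partial map equal to $f_i$ on $U_i$ has a forward orbit defined for all times.

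Rescale and translate the coordinates so that every $U_i$ lies in $[0,\frac13]\times[\frac23,1]$. Define

$$
\begin{aligned}
P_0&=\{Z\in[0,1]^4:(Z_1,Z_2)\in U_i,\ (Z_3,Z_4)=f_i(Z_1,Z_2)\text{ for some }i\},\\
P_1&=\{Z\in[0,1]^4:Z_1\ge\tfrac23,\ Z_2\le\tfrac13\}.
\end{aligned}
$$

Call a scalar sequence *valid* if all windows of four consecutive terms lie in $P_0\cup P_1$. Its windows must alternate between the two sets, and those in $P_0$ join into an orbit. Conversely, listing the coordinates of an orbit gives a valid sequence. Existence of an infinite valid sequence is therefore undecidable.

The set $P_0\cup P_1$ is a finite union of rational polytopes. For each polytope, sum the violations of its defining inequalities. Let $e$ be the minimum of these sums and $1$. It is elementary and vanishes exactly on $P_0\cup P_1$.

Take a circuit $\Psi$ without valves such that $\Psi(\hat Z)=1-e(Z)$. Let $\Lambda$ be a Lipschitz constant for $\Psi$ in the maximum norm, and choose $\epsilon\le1/(2\Lambda+4)$. For $\xi=(a_1,\dots,a_4,b_1,\dots,b_4,c)$, define $\Phi_\theta$ by

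$$
\begin{gathered}
(a_i^+,b_i^+)=(a_{i+1},b_{i+1})\ \ (i\le3),\qquad (a_4^+,b_4^+)=V_\theta(c),\\
c^+=\sigma_\epsilon\big(D_2(\Psi(\xi)+2c)\big).
\end{gathered}
$$

Put $\zeta_t=(1+\theta_t)/2$, so that $V_{\theta_t}(1)=(\zeta_t,1-\zeta_t)$. If an infinite valid sequence exists, start at $\hat Z$ for its first window $Z$ and feed the remaining terms through the valve. Then $c(t)=1$ forever, and (B) fails.

Suppose none exists. By compactness, there are $\tau$ and $\delta\in(0,1]$ such that any $\tau$ consecutive windows of any sequence in $[0,1]$ include one with $e\ge\delta$. For an arbitrary trajectory and $t\ge4$, put

$$Z(t)=(\zeta_{t-4},\dots,\zeta_{t-1}),\qquad\eta_t=\max_{t-4\le k\le t}(c(k)-1)_+.$$

Then $\xi(t)\le\widehat{Z(t)}+\eta_t\mathbf 1$, so

$$c(t+1)\le\sigma_\epsilon\Big(\big(2c(t)-1-e(Z(t))+\Lambda\eta_t\big)_+\Big).\tag{12}$$

In particular, $(c(t+1)-1)_+\le\eta_t/2$. Thus $\eta_t$ tends to zero geometrically, uniformly in the valve sequence.

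Wait until $(\Lambda+2)\eta_t\le\delta/4$ holds permanently. Within $\tau$ further steps, (12) gives $c\le1-3\delta/4$. From then on,

$$c^+\le(2c-1+\delta/4)_+\le(c-\delta/4)_+.$$

So $c$ reaches zero and stays there, and four more steps give $\xi=0$. Both the time taken and the size of the trajectory are bounded independently of the valve sequence. Hence (B) holds.

*The additional restrictions.* With $u=w=0$, the realization in Lemma 7 replaces each dead zone and booster by the identity, and hence $\sigma_\epsilon$ by multiplication by $\epsilon$. As $\epsilon\to0$, the resulting linear map for one pass through $\Phi$ tends to zero in (a) and to a nilpotent shift in (b). A sufficiently small $\epsilon$, computable and in (a) independent of $z_0$, therefore gives $\rho(A)<1$.

In both constructions, every cycle passes through a dead zone. Without caps, the controller can set all dead-zone outputs to zero. The state then vanishes in bounded time, so (5) is solvable. ∎

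## III. Example: Current Limits in a DC Power Network

The voltage model of [1] is

$$x^+=(I-hC^{-1}\mathcal L)x+hC^{-1}(u+w).$$

Here $C$ is the diagonal capacitance matrix, $\mathcal L$ is the conductance Laplacian and $h$ is the step size. Assume (2), (3) and a connected network. Then $A$ is irreducible and $\rho(A)=1$.

Suppose only the control currents are capped. Any $G\ne0$ gives $\rho^*>1$, so the cost is infinite from sufficiently large voltages. If $G=0$ and $E\ne0$, then $\rho(A-BE)<1$ and all levels equal one. Theorem 1 gives $J(x)\asymp\|x\|+\|x\|^2$.

If both currents are capped, Theorem 2 applies. The cost is finite exactly when

$$\mathcal Lx\le\min(Gx,\bar w)-\min(Ex,\bar u)\tag{13}$$

has no nonzero solution $x\ge0$.

Take two buses joined by a unit conductance, with

$$C=I,\quad h=\tfrac15,\quad E=\operatorname{diag}(4,\tfrac1{10}),\quad G=\operatorname{diag}(0,\tfrac12),\quad\bar u_2=\bar w_2=3.$$

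Then (13) reads

$$\min(4x_1,\bar u_1)\le x_2-x_1\le\min(x_2/2,3)-\min(x_2/10,3).$$

The right side is at most $\min(2x_2/5,12/5)$. The inequalities $4x_1\le x_2-x_1\le2x_2/5$ force $x=0$, so a nonzero solution requires $\bar u_1\le12/5$. In that range, $x=(18/5,6)$ is a solution.

Thus $J$ is finite exactly when $\bar u_1>12/5$. Yet the uncapped problem has finite cost, and the total control capacity exceeds the largest disturbance for every $\bar u_1>0$. The obstruction occurs at intermediate voltages.

## IV. Conclusions

For a positive definite stage cost, the finiteness test of [1] extends explicitly to one capped signal. It extends to two when no input column is mixed. With one mixed column, no general test exists, whichever player owns that column.

We have not treated the indefinite stage costs permitted in [1], or caps on only some channels of a signal. Whether Theorem 3(b) holds in fixed dimension is also left open.

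## V. Appendix

### A. Dynamic Programming and Levels

The first lemma is a standard compactness argument; compare [20].

**Lemma 4.** *Allowing $u(t)$ to depend on $x_0,w(0),\dots,w(t-1)$ does not change $J$.*

*Proof.* Let $J_0=0$ and $J_{k+1}(x)=\min_u\max_w[g+J_k(x^+)]$ over admissible inputs. These functions are continuous and increase to a limit $J_\infty$. Against any policy, the disturbance can secure $J_k(x_0)$ in $k$ steps. Thus no policy has worst-case cost below $J_\infty(x_0)$.

If $J_\infty(x)<\infty$, the sets of admissible $u$ with $\max_w[g+J_k(x^+)]\le J_\infty(x)$ are nonempty, compact and nested. Choose $\mu(x)$ in their intersection. Then $g+J_\infty(x^+)\le J_\infty(x)$ for every admissible $w$. Summation shows that this static policy attains $J_\infty$. ∎

**Lemma 5.** *If $J$ is finite, whichever signals are capped, then (5) is solvable.*

*Proof.* Fix $x_0\ne0$, a policy $\mu$ and a bound $W$ such that $\sum_t\|x(t)\|\le W$ for all admissible disturbances. Choose $\eta>0$ so that $Gy\le\bar w$ whenever $y\ge0$ and $\|y\|\le\eta$. Put $L=1+2\|A\|$.

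We control the uncapped plant, with state $\xi$, by running a copy $x$ of the capped plant. Both start at $x_0$. We maintain a scalar $\lambda$ with

$$\lambda\xi\le x,\qquad\lambda\|\xi\|\le\eta,$$

initially $\lambda_0=\min(1,\eta/\|x_0\|)$.

At each step, write $\mu(x)=\Sigma Ex$, where $\Sigma$ is diagonal with entries in $[-1,1]$. Apply $\Sigma E\xi$ to the uncapped plant and observe its disturbance $w$. Apply $\mu(x)$ and $\lambda w$ to the copy. This is admissible because $|\lambda w|\le\lambda G\xi\le\min(Gx,\bar w)$. By (2),

$$x^+-\lambda\xi^+=(A+B\Sigma E)(x-\lambda\xi)\ge0.$$

If $\lambda\|\xi^+\|>\eta$, divide $\lambda$ by $L$. This restores the norm bound, since $\xi^+\le2A\xi$.

Each division occurs when $\|x^+\|>\eta$, so there are at most $W/\eta$ divisions. Hence $\sum_t\|\xi(t)\|\le WL^{W/\eta}/\lambda_0$. The uncapped cost is finite by Lemma 4, and [1, Theorem 1] gives a solution of (5). ∎

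The next lemma is a version of the level decomposition associated with [10], [11]. We prove the form that is needed.

**Lemma 6.** *If $\rho^*\le1$, there is $\omega>0$ such that every $M=M_\Delta$ with $\Delta\in\mathcal D$ satisfies*

$$M_{ij}>0\ \Rightarrow\ \nu_i\le\nu_j,\qquad\sum_{i:\nu_i=\nu_j}\omega_iM_{ij}\le\omega_j.$$

*If $\nu_j=0$, the last bound improves to $\omega_j-1$.*

*Proof.* For $0<\beta<1$ and $\Delta\in\mathcal D_\pm$, put $q^\Delta=(I-\beta M_\Delta^\top)^{-1}\mathbf 1$. Expand the inverse in block triangular form. It is a finite sum of nonnegative products indexed by chains of classes.

By Perron–Frobenius theory, every entry of the resolvent of a critical diagonal block has a simple pole at $\beta=1$. For the other diagonal blocks, the entries have finite positive limits. The pole order of $q_j^\Delta$ is therefore the largest number of critical classes on a path from $j$. With $q=\max_{\Delta\in\mathcal D_\pm}q^\Delta$, it follows that

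$$\omega_j:=\lim_{\beta\uparrow1}(1-\beta)^{\nu_j}q_j\in(0,\infty).$$

For fixed $\beta$, choose $\Delta\in\mathcal D_\pm$ maximizing $\mathbf 1^\top q^\Delta$. Choose $\Delta'\in\mathcal D_\pm$ with $\Delta'F^\top q^\Delta=|F^\top q^\Delta|$. Then $M^\top q^\Delta\le M_{\Delta'}^\top q^\Delta$ for every $M$ in the statement. Consequently,

$$d:=\mathbf 1+\beta M_{\Delta'}^\top q^\Delta-q^\Delta\ge0,\qquad q^{\Delta'}-q^\Delta=(I-\beta M_{\Delta'}^\top)^{-1}d\ge d.$$

Maximality forces $d=0$. Hence $q^\Delta\ge\mathbf 1+\beta M^\top q^\Delta$ for every $M$. Iterating this inequality for each sign matrix gives $q^\Delta=q$. Now multiply its $j$th row by $(1-\beta)^{\nu_j}$ and let $\beta\uparrow1$. All three assertions follow. ∎

### B. Circuits

**Lemma 7.** *From a circuit $\Phi_\theta:\mathbb R^d_+\to\mathbb R^d_+$ with one valve, one can compute two rational instances of (1) satisfying (2), with both signals capped, $s=\mathbf 1$, $r=0$ and $\gamma=0$. Each has one mixed column, and all other input columns are nonnegative. In the first, this column belongs to $B$, and $J$ is finite exactly when (A) holds. In the second, it belongs to $F$, and $J$ is finite exactly when (B) holds.*

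*Proof.* Insert identity gates to arrange the circuit in $N$ layers. Identify its outputs with its inputs, forming a ring, and use one state for each signal. Linear gates become rows of $A$. Realize the other gates, with input signal $x_j$, as follows:

$$
\begin{array}{lll}
D_a:&x_i^+=x_j+u_k,&|u_k|\le\min(x_j,a),\\
H_a:&x_i^+=x_j+w_k,&|w_k|\le\min(x_j,a),\\
V_\theta:&(x_i^+,x_{i'}^+)=\tfrac12(x_j+v,\ x_j-v),&|v|\le\min(x_j,1).
\end{array}
$$

Each gate has its own input channel. The input $v$ is a control in the first instance and a disturbance in the second. Condition (2) and the sign requirements hold, and every admissible $v$ has the form $\theta\min(x_j,1)$.

The state consists of $N$ packets that circulate independently, and one packet reaches the valve at each time. Each packet reaches the input layer within $N$ steps, bounded by a vector depending only on $x_0$.

If the controller always chooses its lower bound at the dead zones, monotonicity bounds each packet above by the circuit trajectory from that vector with the same valve settings. If the disturbance always chooses its upper bound at the boosters, a packet starting at $\xi(0)$ in the input layer is bounded below by the corresponding circuit trajectory from $\xi(0)$. Intermediate signals are bounded by a constant times the norm of the circuit input.

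The owner of the valve can choose its settings separately for each packet. The upper comparison and Lemma 4 therefore give sufficiency of (A) or (B), respectively. The lower comparison gives necessity. ∎

**Lemma 8.** *For every nonnegative elementary function $h$ on $[0,1]^d$, one can compute a circuit $\Psi$ without valves such that $\Psi(\hat z)=h(z)$.*

*Proof.* Call a real function $h$ *representable* if circuits without valves compute both $a+h$ and $a-h$ from $\hat z$, for some rational $a>0$. Coordinates and rational constants are representable. The property is preserved by sums, negation and positive rational scaling. It is also preserved by taking positive parts, because

$$3a+h_+=3a+D_a(a+h),\qquad3a-h_+=H_a(a-h)+(a+h).$$

Constants are supplied by the last entry of $\hat z$. Minima and maxima can be written using positive parts, so every elementary function is representable. If $h\ge0$, then $h=D_a(a+h)$. ∎
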